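# Infima over sub-level sets under a two-solution condition: the role of codimension and a quartic counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be a reflexive real Banach space, let $\varphi\in Y^*\setminus\{0\}$, and let $\psi:Y\to\mathbf R$ be $C^1$, sequentially weakly lower semicontinuous and superlinear. Ricceri gave a formula for the infimum of $\int_T\gamma\varphi(u)d\mu$ over the sub-level sets of $\int_T\gamma\psi(u)d\mu$ in $L^p(T,Y)$. He assumed that $\psi'(y)=\nu\varphi$ has one solution for each $\nu<0$, or at most two if $\dim Y<\infty$. We determine how far the second alternative extends.

Let $S$ be a closed subspace of $Y^*$ containing $\varphi$, and suppose that $\gamma\,d\mu$ is not concentrated on an atom. Then the condition "$\psi'(y)=\xi$ has at most two solutions for each $\xi\in S$" guarantees the formula if and only if $S$ has finite codimension. If $Y$ is a Hilbert space and the codimension is infinite, the formula fails for an explicit polynomial of degree four, the least possible degree. This polynomial comes from a coercive, weakly lower semicontinuous Kirchhoff energy on the half-line with exactly two critical points, both global minima.

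**Key words:** Integral functional; global minimum; third critical point; finite codimension; polynomial; Kirchhoff equation.

**2020 Mathematics Subject Classification:** 49J27; 58E05; 46G25; 34B40.

&nbsp;

Throughout, $(T,\mathcal F,\mu)$ is a $\sigma$-finite measure space, $p\ge1$, and $\gamma\in L^\infty(T)\cap L^1(T)$ is a non-negative function for which some $E\in\mathcal F$ satisfies
$$0<\int_E\gamma\,d\mu<\int_T\gamma\,d\mu\ .\tag{1}$$
We also fix a reflexive real Banach space $Y$ and $\varphi\in Y^*\setminus\{0\}$. We write $s_+=\max\{s,0\}$.

Let $\mathcal A$ be the class of all sequentially weakly lower semicontinuous $C^1$ functionals $\psi:Y\to\mathbf R$ with
$$\lim_{\|y\|\to+\infty}\frac{\psi(y)}{\|y\|}=+\infty\ .$$
For $\psi\in\mathcal A$ and $r>\inf_Y\psi$, put
$$V_r=\left\{u\in L^p(T,Y):\int_T\gamma\,\psi(u)\,d\mu\le r\int_T\gamma\,d\mu\right\}.$$
We are concerned with the identity
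$$\inf_{u\in V_r}\int_T\gamma\,\varphi(u)\,d\mu=\inf_{\psi^{-1}(r)}\varphi\int_T\gamma\,d\mu\ .\tag{2}$$

By Theorem 4 of Ricceri's paper [7], (2) holds if the equation $\psi'(y)=\nu\varphi$ has only one solution for each $\nu<0$. When $\dim Y<\infty$, that theorem allows two solutions. The dimension enters through the Palais–Smale condition, under which two global minima force a third critical point ([6]). We show that the decisive quantity is the codimension of the space of right-hand sides.

For a closed linear subspace $S$ of $Y^*$, let $\mathcal A_S$ be the class of all $\psi\in\mathcal A$ such that the equation $\psi'(y)=\xi$ has at most two solutions for each $\xi\in S$. Our main result is this:

**THEOREM 1.** - *Let $S$ be a closed linear subspace of $Y^*$ containing $\varphi$. The following assertions are equivalent:*

*(i) $S$ has finite codimension in $Y^*$;*

*(ii) for each $\psi\in\mathcal A_S$ and each $\xi\in S$, the functional $\psi-\xi$ has a unique global minimum;*

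*(iii) (2) holds for each $\psi\in\mathcal A_S$ and each $r>\inf_Y\psi$.*

*If $Y$ is a Hilbert space, they are also equivalent to:*

*(iv) (2) holds for each polynomial $\psi\in\mathcal A_S$ of degree four and each $r>\inf_Y\psi$.*

The proof combines three results. The first is the case of Theorem 1 of [7] that we need.

**THEOREM A.** - *Let $\psi\in\mathcal A$ be such that $\varphi+\lambda\psi$ has a unique global minimum for each $\lambda>0$. Then (2) holds for each $r>\inf_Y\psi$.*

The other two are proved below.

**THEOREM 2.** - *Let $S$ be a closed subspace of finite codimension in $Y^*$. Let $\psi\in\mathcal A$ and $\xi_0\in S$ be such that $\psi-\xi_0$ has at least two global minima. Then, for each $\delta>0$, there is $\xi\in S$, with $\|\xi-\xi_0\|\le\delta$, such that $\psi'(y)=\xi$ has at least three solutions.*

**THEOREM 3.** - *Let $S$ be a closed subspace of infinite codimension in $Y^*$ containing $\varphi$. Then there are $\psi\in\mathcal A_S$, $r>\inf_Y\psi$ and $y_1,y_2\in\psi^{-1}(r)$ such that*
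$$\varphi(y_1)=\varphi(y_2)=\inf_{\psi^{-1}(r)}\varphi\ ,\qquad\psi'(y_1)\ne\psi'(y_2)\ .\tag{3}$$
*If $Y$ is a Hilbert space, $\psi$ can be taken to be a polynomial of degree four.*

*Proof of Theorem 1.* Each $\psi-\xi$ attains its infimum, so Theorem 2 gives (i)$\Rightarrow$(ii). Theorem A gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is obvious. In view of Theorem 3, it remains to show that (3) is incompatible with (2).

Put $m=\varphi(y_1)$ and $\theta=\int_E\gamma\,d\mu/\int_T\gamma\,d\mu$. By (1), $0<\theta<1$. Choose $v$ with $\psi'(y_1)v<\psi'(y_2)v$, and set
$$z_1=y_1+\frac{\varepsilon v}{\theta}\ ,\qquad z_2=y_2-\frac{\varepsilon v}{1-\theta}\ .$$
For small $\varepsilon>0$, we have $\theta\psi(z_1)+(1-\theta)\psi(z_2)<r$, while $\theta\varphi(z_1)+(1-\theta)\varphi(z_2)=m$. After a further small displacement of $z_1$, we get
$$\theta\psi(z_1)+(1-\theta)\psi(z_2)<r\ ,\qquad\theta\varphi(z_1)+(1-\theta)\varphi(z_2)<m\ .$$
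Let $T_k$ be sets of finite measure increasing to $T$. Let $u_k$ equal $z_1$ on $T_k\cap E$, $z_2$ on $T_k\setminus E$, and $0$ elsewhere. By dominated convergence, for large $k$ we have $u_k\in V_r$ and $\int_T\gamma\varphi(u_k)d\mu<m\int_T\gamma\,d\mu$. Hence (2) fails. $\triangle$

The choice $S=\mathbf R\varphi$ shows that the restriction on the dimension in Theorem 4 of [7] cannot be relaxed in any space:

**COROLLARY 1.** - *If $\dim Y=\infty$, there is $\psi\in\mathcal A$ such that $\psi'(y)=\nu\varphi$ has at most two solutions for each $\nu\in\mathbf R$, and yet (2) fails for some $r>\inf_Y\psi$. If $Y$ is a Hilbert space, $\psi$ can be a polynomial of degree four.*

**REMARK 1.** - The degree cannot be lowered. A polynomial in $\mathcal A$ of degree at most three is bounded below, so its cubic part vanishes. By superlinearity, its quadratic part is positive off the origin. It is therefore strictly convex, and Theorem A applies.

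The next proof adapts the usual deformation argument for almost critical points (see [10]). The vector field is allowed to be unbounded along a finite-dimensional subspace, which makes the derivative at the resulting point vanish exactly on that subspace.

*Proof of Theorem 2.* Put $I=\psi-\xi_0$ and $m=\min_YI$. Let $y_1,y_2$ be distinct global minima of $I$, and let $\Pi$ be a closed hyperplane strictly separating them. The infimum of $I$ on $\Pi$ is attained. If it equals $m$, we take $\xi=\xi_0$. So assume that it equals $m+5\varepsilon$, with $\varepsilon>0$.

For $\eta\in Y^*$ with $\|\eta\|\le1$, let $z_i$ minimize $I-\eta$ on the closed half-space bounded by $\Pi$ which contains $y_i$. We have $I(z_i)\le m+\eta(z_i-y_i)$, so, by superlinearity, $z_i$ is bounded independently of $\eta$. After reducing $\delta$, it follows that $I(z_i)\le m+\varepsilon$ whenever $\|\eta\|\le\delta$. For such $\eta$, the points $z_1,z_2$ lie outside $\Pi$, and so they are distinct solutions of $I'(y)=\eta$.

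Let $c$ be the infimum, over all continuous paths from $y_1$ to $y_2$, of the maximum of $I$ along the path. Then $c\ge m+5\varepsilon$. Put $W=\{y:|I(y)-c|<2\varepsilon\}$. It is enough to find $y\in W$ with $I'(y)\in S$ and $\|I'(y)\|\le\delta$: this $y$ is a third solution for $\eta=I'(y)$.

Suppose that there is no such point. The space $S$ is the annihilator of a finite-dimensional subspace $Z$ of $Y$. At each $y\in W$, either $I'(y)$ does not vanish on $Z$, or $\|I'(y)\|>\delta$. In both cases $I'(y)(v_1+v_2)>1$ for some $v_1\in Z$ and some $v_2$ with $\|v_2\|\le1/\delta$. A partition of unity gives locally Lipschitzian maps $X_1:W\to Z$ and $X_2:W\to Y$ such that
$$\|X_2\|\le1/\delta\ ,\qquad I'(y)(X_1(y)+X_2(y))>1\ .$$
Let $\chi:\mathbf R\to[0,1]$ be Lipschitzian, equal to $1$ on $[c-\varepsilon,c+\varepsilon]$, with compact support in $]c-2\varepsilon,c+2\varepsilon[$. Consider the equation
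$$\dot y=-\chi(I(y))(X_1(y)+X_2(y))\ ,$$
the right-hand side being $0$ outside $W$. Forward trajectories are bounded, since $I$ does not increase along them.

On a bounded time interval, the integral of the $X_2$-term is a Lipschitzian function of time, and so it has relatively compact range. The integral of the $X_1$-term is then bounded, and it lies in $Z$. Thus the trajectory is relatively compact on that interval and can be continued. The flow is therefore defined and continuous for all positive times.

The flow fixes $y_1$ and $y_2$. At time $2\varepsilon$, it carries a path on which $I\le c+\varepsilon$ to a path on which $I\le c-\varepsilon$. This contradicts the definition of $c$. $\triangle$

We turn to the polynomial example. Let $H=H^1(0,+\infty)$, with $\|u\|^2=\int_0^{+\infty}(u'^2+u^2)dx$. For $c\ge108$, put
$$J_c(u)=15\|u\|^4+49\|u\|^2-144\int_0^{+\infty}u^3dx+c\,u(0)^2\ .$$
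The critical points of $J_c$ are the solutions in $H$ of the Kirchhoff problem
$$\begin{cases}(49+30\|u\|^2)(-u''+u)=216\,u^2&\text{in }]0,+\infty[\\[2pt](49+30\|u\|^2)\,u'(0)=c\,u(0)\ .\end{cases}\tag{4}$$

**THEOREM 4.** - *Put $c_1=108+6\sqrt{30}$. Then:*

*(a) for each $c\ge108$, $J_c$ is sequentially weakly lower semicontinuous, and $J_c(u)/\|u\|^2\to+\infty$ as $\|u\|\to+\infty$;*

*(b) $J_c$ has exactly one non-zero critical point $u_c$ if $108\le c<c_1$, and none if $c\ge c_1$;*

*(c) the function $\omega(c)=u_c(0)$ is $C^1$ in $[108,c_1[$, with $0<\omega<9/4$ and $\omega'\ge-10$;*

*(d) for some $c^*\in[110,c_1[$, both critical points of $J_{c^*}$ are global minima.*

PROOF. (a) Since $\sup|u|\le\|u\|$, we have
$$J_c(u)\ge15\|u\|^4-144\|u\|^3+49\|u\|^2\ .\tag{5}$$
This gives the stated growth. Next, we need the sharp inequality
$$\int_0^{+\infty}|w|^3dx\le\frac{\sqrt5}{6}\|w\|^3\qquad(w\in H,\ w(0)=0)\ ,\tag{6}$$
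which goes back to [9]. To check it, normalize $\max|w|=1$. Then
$$\|w\|^2-\int_0^{+\infty}|w|^3dx\ge2\int_0^{+\infty}|w'||w|\sqrt{1-|w|}\,dx\ge4\int_0^1s\sqrt{1-s}\,ds=\frac{16}{15}\ ,$$
and the maximum of $(s-16/15)s^{-3/2}$ for $s>0$ is $\sqrt5/6$. From (6), we get
$$15\|w\|^4+48\|w\|^2\ge24\sqrt5\,\|w\|^3\ge144\int_0^{+\infty}w^3dx\qquad(w(0)=0)\ .\tag{7}$$

Let $w_n\to0$ weakly in $H$, and let $u\in H$. Then $w_n\to0$ locally uniformly. Since $u$ vanishes at infinity, both $\int u^2w_n$ and $\int uw_n^2$ tend to $0$. Also, $\|u+w_n\|^2=\|u\|^2+\|w_n\|^2+o(1)$. We apply (7) to $w_n-w_n(0)e^{-x}$, which differs from $w_n$ by $o(1)$ in norm, and obtain
$$J_c(u+w_n)\ge J_c(u)+\|w_n\|^2+o(1)\ .\tag{8}$$
This proves (a).

(b) Let $u\ne0$ be a critical point. Put $\kappa=c/144\ge3/4$, and define $A>0$ by
$$3A=\frac{49}{48}+\frac58\|u\|^2\ .\tag{9}$$
Then (4) reads
$$-u''+u=\frac{3}{2A}u^2\ ,\qquad Au'(0)=\kappa u(0)\ .$$
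Since $u\in H^2$, both $u$ and $u'$ vanish at infinity, and so $u'^2=u^2(1-u/A)$. By uniqueness for the Cauchy problem, $u(0)\ne0$. The boundary condition shows that $|u|$ increases near $0$, so $|u|$ attains its maximum at some $x_0>0$. There $u'=0$, and hence $u=A$. Consequently
$$u(x)=A\,\mathrm{sech}^2\frac{x-x_0}{2}\ .\tag{10}$$

For any function of the form (10), put $\tau=\tanh(x_0/2)\in\,]0,1[$. Then $u(0)=A(1-\tau^2)$ and $u'(0)=\tau u(0)$. The substitution $b=\tanh((x_0-x)/2)$ gives
$$\|u\|^2=2A^2\int_{-1}^{\tau}(1-b^4)db\ ,\qquad\int_0^{+\infty}u^3dx=2A^3\int_{-1}^{\tau}(1-b^2)^2db\ .\tag{11}$$
Thus the boundary condition means $A=\kappa/\tau$, and (9) becomes
$$G(\kappa,\tau):=\frac{49}{48}\tau+\kappa^2\left(\frac1\tau+\frac54-\frac{\tau^4}{4}\right)-3\kappa=0\ .$$
Conversely, each root $\tau\in\,]0,1[$ yields a critical point.

For $0<\tau\le1$, we have $\tau^{-2}+\tau^3\ge2-\tau^2+\tau^3\ge50/27$. Therefore
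$$G_\tau=\frac{49}{48}-\kappa^2(\tau^{-2}+\tau^3)\le\frac{49}{48}-\frac9{16}\cdot\frac{50}{27}=-\frac1{48}\ .\tag{12}$$
So there is at most one root in $]0,1[$. Since $G\to+\infty$ as $\tau\to0^+$, a root exists exactly when $G(\kappa,1)=2\kappa^2-3\kappa+49/48<0$. For $\kappa\ge3/4$, this means $c<c_1$.

(c) Here $3/4\le\kappa<1$. By (12), the root $\tau$ is a $C^1$ function of $\kappa$. From $G=0$ we get $\kappa/\tau<3-\kappa\le9/4$, so $1/\tau<3$. We also get
$$G_\kappa=3-\frac{49\tau}{24\kappa}\in\,]0,3[\ .$$
Hence $0<d\tau/d\kappa\le144$. Since $\omega=\kappa(1/\tau-\tau)$, it follows that $0<\omega<9/4$ and
$$\frac{d\omega}{dc}\ge-\frac{\kappa}{144}\left(1+\frac1{\tau^2}\right)\frac{d\tau}{d\kappa}\ge-10\ .$$

(d) Let $\bar u$ be the function (10) with $A=4/3$ and $\tau=1/2$. Then $\bar u(0)=1$ and, by (11), $\|\bar u\|^2=23/5$ and $\int\bar u^3=68/15$. So $J_c(\bar u)=c-110$. On the other hand, (a) and (b) give $\min J_c=0$ for $c\ge c_1$. Thus
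$$c^*:=\sup\{c\ge108:\min J_c<0\}\in[110,c_1]\ ,$$
and $J_{c^*}\ge0$.

Let $c^{(n)}$ increase strictly to $c^*$, and let $v_n$ minimize $J_{c^{(n)}}$. The minimum is negative, so (5) shows that $\{v_n\}$ is bounded and $\|v_n\|>1/3$. Moreover, $J_{c^*}(v_n)\to0$. By (8), a weakly convergent subsequence converges strongly. Its limit is a non-zero global minimum of $J_{c^*}$. By (b), $c^*<c_1$ and the limit is $u_{c^*}$. $\triangle$

*Proof of Theorem 3 when $Y$ is a Hilbert space.* Identify $Y^*$ with $Y$. Let $e\in S$ be orthogonal to $\ker\varphi$, with $\varphi(e)=1$. Identify a separable infinite-dimensional closed subspace of $S^\perp$ isometrically with $H$, and let $X$ be the orthogonal complement of $\mathbf Re\oplus H$. Each $y\in Y$ has the form $y=\sigma e+u+x$, with $\sigma=\varphi(y)$, $u\in H$ and $x\in X$. Put
$$\psi(y)=J_{108}(u)+\sigma^2\left(u(0)^2+3600\right)+\|x\|^2\ .$$
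This is a polynomial of degree four, and it belongs to $\mathcal A$ by Theorem 4 (a).

For $\xi\in S$, the equation $\psi'(y)=\xi$ determines $x$ and otherwise reduces to
$$J'_{108+\sigma^2}(u)=0\ ,\qquad2\sigma\left(u(0)^2+3600\right)=\xi(e)\ .$$
Exactly one solution has $u=0$. If $u\ne0$, then $\sigma^2<6\sqrt{30}<36$ and $u=u_{108+\sigma^2}$. On this interval of values of $\sigma$, Theorem 4 (c) gives
$$\frac{d}{d\sigma}\Big[\sigma\big(\omega(108+\sigma^2)^2+3600\big)\Big]\ge3600+4\sigma^2\omega\omega'\ge3600-4\cdot36\cdot\frac94\cdot10>0\ .$$
So at most one solution has $u\ne0$, and $\psi\in\mathcal A_S$.

Finally, put
$$\sigma_*=-\sqrt{c^*-108}<0\ ,\quad r=3600\sigma_*^2\ ,\quad y_1=\sigma_*e\ ,\quad y_2=\sigma_*e+u_{c^*}\ .$$
Then $\psi(y_1)=\psi(y_2)=r>\psi(0)$. If $\sigma<\sigma_*$, then $\psi(y)\ge J_{c^*}(u)+3600\sigma^2>r$. Moreover,
$$\psi'(y_2)e-\psi'(y_1)e=2\sigma_*\omega(c^*)^2\ne0\ .$$
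Hence (3) holds. $\triangle$

**REMARK 2.** - The well-known polynomial $(x^2-1)^2+(x^2y-x-1)^2$ on $\mathbf R^2$ has two global minima and no other critical point, but it is not coercive. Shkarin [8] and Ferrer [5] gave quartic polynomials on Hilbert spaces which violate Rolle's theorem. Azagra and Cepedello Boiso [1] approximated continuous functions on $\ell_2$ by smooth functions without critical points. These results do not address the combination of coercivity and weak lower semicontinuity required here. The choice of a Kirchhoff energy was suggested by [4], where, for critical Kirchhoff functionals, weak lower semicontinuity is obtained under a weaker restriction on the coefficients than the Palais–Smale condition.

In a general reflexive space, we obtain a $C^1$ example by modifying a convex functional inside a bounded tube of infinite length. Tubes of this kind are due to Azagra and Jiménez-Sevilla [2]. Here we must also preserve weak lower semicontinuity and count the solutions for all $\xi\in S$, although $S$ need not be complemented.

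*Proof of Theorem 3 in the general case.* The space $S$ is the annihilator of a closed infinite-dimensional subspace $Z$ of $Y$. Every reflexive space has an equivalent strictly convex norm whose square is $C^1$ (see [3], Chapter VII), and we use such a norm. Put
$$q(y)=\mathrm{dist}(y,Z)^2\ .$$
If $z$ is the point of $Z$ nearest to $y$, the function $\|\cdot-z\|^2$ touches the convex function $q$ from above at $y$. So $q$ is Fréchet differentiable, hence $C^1$, and $q'(y)$ is the derivative of $\|\cdot\|^2$ at $y-z$. We have $q'(y)\in S$ and, by strict convexity, $q'(y)$ determines the coset $y+Z$.

*Step 1: coordinates along the tube.* There are a bounded sequence $\{e_n\}_{n\in\mathbf Z}$ in $Z$ and functionals $f_n\in Y^*$ such that $\|f_n\|\le1$, $f_n(e_m)=\delta_{nm}$, and $f_n\to0$ weakly as $|n|\to\infty$. To get them, take a normalized basic sequence in $Z$ and extend its coefficient functionals to $Y$ by the Hahn–Banach theorem. Pass to a weakly convergent subsequence of the extensions and subtract its limit, which vanishes on the basic sequence. Then rescale and relabel.

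Put
$$\rho(y)=\sum_n(f_n(y)-2)_+^2\ ,\qquad\tau(y)=\frac1{\rho(y)}\sum_nn\,(f_n(y)-2)_+^2\quad\text{if }\rho(y)>0\ .$$
The sums are locally finite. So $\rho$ is convex and $C^1$, and $\tau$ is $C^1$ on its domain.

Let $B$ be the quadratic spline equal to $3/4-t^2$ for $|t|\le1/2$, to $(3/2-|t|)^2/2$ for $1/2\le|t|\le3/2$, and to $0$ elsewhere. It satisfies $\sum_nB(t-n)=1$ and $\sum_nnB(t-n)=t$.

Choose $g_1,g_2\in C^1(\mathbf R)$ vanishing for $|t|\ge2$, with $g_1=2$, $g_2=\sqrt B$ on $[-3/2,3/2]$, and $g_1\le2$, $g_2\le0$ elsewhere. For $s>0$ and $t\in\mathbf R$, put
$$\Gamma(s,t)=\sum_n\big(g_1(t-n)+\sqrt s\,g_2(t-n)\big)e_n\in Z\ .$$
Then $(f_n(\Gamma(s,t))-2)_+^2=sB(t-n)$. Hence
$$\rho(\Gamma(s,t))=s\ ,\qquad\tau(\Gamma(s,t))=t\ ,\tag{13}$$
and $f_n(\Gamma(s,t))>2$ for at least two indices $n$.

*Step 2: a transversal function.* Let $\theta:\mathbf R\to[0,1]$ be $C^1$, equal to $1$ for $|t|\le2$ and to $0$ for $|t|\ge3$. Write $\theta_n=\theta(t-n)$, and let $\Lambda$ be a finite set containing all $n$ with $\theta_n\ne0$. For $w\in Y$ and $a\in\mathbf R^\Lambda$, put
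$$x=w-\sum_{n\in\Lambda}\theta_na_ne_n\ ,\qquad v_n=f_n(w)+(1-\theta_n)a_n\ ,$$
and define
$$N(t,w)=\min_{a\in\mathbf R^\Lambda}\Big(\|x\|^2+\sum_{n\in\Lambda}v_n^2\Big)\ .$$
The value does not depend on $\Lambda$. The map $(w,a)\mapsto(x,v)$ is a linear isomorphism, with $x-w\in Z$ and
$$a_n=v_n-f_n(x)\ ,\qquad f_n(w)=(1-\theta_n)f_n(x)+\theta_nv_n\ .\tag{14}$$
So $N(t,\cdot)$ is convex. With $\Lambda$ fixed locally, the minimizing $a$ is unique and locally bounded, hence continuous in $(t,w)$. It follows that $N$ is $C^1$, its derivative being computed with $a$ frozen at the minimizer. We need four further properties.

(N1) On each coset $w+Z$, the function $N(t,\cdot)$ has a unique minimum point, and the minimum is $q(w)$. Indeed, one must take $v=0$, and $x$ must be the element of least norm of the coset.

(N2) If $|n-t|\le2$, then $N_w(t,w)e_n=2f_n(w)$. Indeed, $v_n=f_n(w)$ in this case, and replacing $(w,a_n)$ by $(w+se_n,a_n+s)$ changes neither $x$ nor the other $v_m$.

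(N3) We have $|f_n(w)|\le\sqrt{N(t,w)}$ for all $n$, and $\|w\|\le C\sqrt{N(t,w)}$ with $C$ independent of $t$. This follows from (14), since at most six of the $\theta_n$ are non-zero.

(N4) If $t_k\to t$ and $w_k\to w$ weakly, then $N(t,w)\le\liminf N(t_k,w_k)$. To see this, pass to a subsequence along which the minimizers converge.

Where $\rho(y)>0$, put
$$w(y)=y-\Gamma(\rho(y),\tau(y))\ ,\qquad d(y)=N(\tau(y),w(y))\ .$$
By (N1), $d\ge q$.

*Step 3: the functional.* Choose a $C^1$ function $\alpha\ge0$ which vanishes outside $[1,5]$, equals $s-(s-3)^2$ on $[2,4]$, and is monotone on $[1,2]$ and on $[4,5]$. For $s>0$, we have $\alpha(s)\le s$, with equality only at $s=3$. Choose a $C^1$ function $\beta:\mathbf R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$. Put
$$h(q,s,t)=\beta(q)\,\alpha(s)\exp\big(-(\tanh t-s+3+q)^2\big)\ .$$
By compactness,
$$c_0:=\min\{q+s-h(q,s,\pm\infty):0\le q\le2,\ 1\le s\le5\}\in\,]0,1]\ .$$
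The conclusion is unaffected if $\varphi$ is replaced by a positive multiple. So we may assume that $\sqrt2\,\|\varphi\|\le c_0/2$. Since $\varphi$ vanishes on $Z$, we then have $|\varphi(y)|\le c_0/2$ whenever $q(y)\le2$.

Put $s(y)=\rho(y)-\varphi(y)-q(y)$ and
$$P(y)=(1-d(y)+q(y))_+^2\ h(q(y),s(y),\tau(y))\ ,$$
with $P(y)=0$ if $\rho(y)=0$. Let $U=\{y:P(y)>0\}$. On $U$, we have $q<2$, $d<3$, $1<s<5$ and $1/2<\rho<8$. In particular, $P$ is $C^1$ on $Y$. By (N3), $U$ lies in a ball $\{\|y\|\le R\}$, and
$$f_n(y)<2\qquad\text{if }y\in U\text{ and }|n-\tau(y)|\ge2\ .\tag{15}$$

Fix $\varepsilon>0$ with $\varepsilon R^2\le c_0/2$. Fix $K>0$ so large that
$$q\mapsto Kq-(1-d+q)_+^2\,h(q,m-q,t)\tag{16}$$
is non-decreasing in $[0,+\infty[$ for all $d\ge0$ and $m,t\in\mathbf R$. This is possible because $h$ and its first derivatives are bounded and vanish for $q\ge2$. With $j(t)=\sqrt{1+t_+^2}-1$, define
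$$\Phi=\rho+j(\varepsilon\|\cdot\|^2-\rho)\ ,\qquad\psi_0=\Phi+Kq-2\varphi\ ,\qquad\psi=\psi_0-P\ .$$
Since $j$ is convex and $0\le j'<1$, the functionals $\Phi$ and $\psi_0$ are convex. Since $\Phi\ge\varepsilon\|\cdot\|^2-1$ and $P$ is bounded, the $C^1$ functional $\psi$ is superlinear. On $U$, we have $\Phi=\rho$, and so
$$\psi=(K+1)q-\varphi+s-(1-d+q)^2h(q,s,\tau)\qquad\text{on }U\ .\tag{17}$$

*Step 4: semicontinuity.* Let $y_k\to y$ weakly. To prove that $\liminf\psi(y_k)\ge\psi(y)$, we may pass to subsequences and consider three cases.

If no $y_k$ lies in $U$, then $\liminf\psi(y_k)\ge\psi_0(y)\ge\psi(y)$.

Suppose that $y_k\in U$ and that $\{\tau(y_k)\}$ is bounded. By (15), only a fixed finite set of indices contributes to $\rho$ and $\tau$ at $y_k$ and at $y$. Hence $\rho(y_k)\to\rho(y)\ge1/2$, $\tau(y_k)\to\tau(y)$, and $w(y_k)\to w(y)$ weakly. We have $\liminf q(y_k)\ge q(y)$ and, by (N4), $\liminf d(y_k)\ge d(y)$. The expression in (16) is continuous, and non-decreasing in both $q$ and $d$. So $\liminf(Kq-P)(y_k)\ge(Kq-P)(y)$. This suffices, as $\Phi-2\varphi$ is convex and continuous.

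Suppose that $y_k\in U$ and $|\tau(y_k)|\to+\infty$. By (15), $\rho(y)=0$. So $P(y)=0$ and $\Phi(y)\le\varepsilon R^2\le c_0/2$. On $U$, we have $\Phi-P\ge q+s-h(q,s,\tau)+\varphi$. Therefore
$$\liminf(\Phi-P)(y_k)\ge c_0-\frac{c_0}2\ge(\Phi-P)(y)\ .$$
This suffices, as $Kq-2\varphi$ is convex and continuous. Thus $\psi\in\mathcal A$.

*Step 5: at most one solution outside $U$.* Fix $\xi\in S$. Outside $U$, the function $P$ attains its minimum, so $P'=0$ there. It is therefore enough to show that $\psi_0'=\xi$ has at most one solution.

Let $y\ne0$ be a solution, and put $\lambda=j'(\varepsilon\|y\|^2-\rho(y))$. If $\lambda=0$, then $\rho(y)>0$, and $\xi(e_n)=\rho'(y)e_n>0$ for some $n$, which is impossible. So $0<\lambda<1$. By the convexity of $j$, the functional $\psi_0-\xi$ is touched from below at $y$ by the strictly convex functional
$$(1-\lambda)\rho+\lambda\varepsilon\|\cdot\|^2+Kq-2\varphi-\xi+\text{const}\ ,$$
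whose derivative at $y$ is $0$. Hence $y$ is the only global minimum, and so the only critical point, of the convex functional $\psi_0-\xi$.

*Step 6: at most one solution in $U$.* Let $y\in U$ satisfy $\psi'(y)=\xi$. Write $t=\tau(y)$ and $w=w(y)$. By (17), $\psi'(y)$ is a positive multiple of $N_w(t,w)$ plus a linear combination of $\rho'(y)$, $\tau'(y)$, $q'(y)$ and $\varphi$. Restricting to $Z$, we get
$$N_w(t,w)=\lambda_1\rho'(y)+\lambda_2\tau'(y)\qquad\text{on }Z\tag{18}$$
for some $\lambda_1,\lambda_2\in\mathbf R$. Put
$$x_n=f_n(y)\ ,\qquad z_n=f_n(\Gamma(\rho(y),t))\ ,\qquad\ell_n=\lambda_1+\lambda_2\frac{n-t}{\rho(y)}\ .$$
Applying (18) to $e_n$ and using (N2), we find
$$x_n-z_n=\ell_n(x_n-2)_+\qquad(|n-t|\le2)\ .\tag{19}$$
Since $\ell_n$ is affine in $n$, (13) gives
$$\sum_n\ell_n\big[(x_n-2)_+^2-(z_n-2)_+^2\big]=0\ .$$
The terms with $|n-t|>2$ vanish, by (15). If $|n-t|\le2$ and $x_n\ne z_n$, then (19) shows that $x_n>2$ and that $\ell_n$ has the sign of $x_n-z_n$. The corresponding term is then positive. Hence $x_n=z_n$ whenever $|n-t|\le2$.

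In particular, $x_n>2$ for at least two indices. So $\rho'(y)$ and $\tau'(y)$ are linearly independent on $Z$. By (19), $\ell_n=0$ at those indices, whence $\lambda_1=\lambda_2=0$. By (18) and (N1), $w$ is the minimum point of $N(t,\cdot)$ on $y+Z$, and $d(y)=q(y)$.

At any point of $U$ where $d=q$, the non-negative function $d-q$ has zero derivative. There, (17) gives
$$\psi'=(K+1-h_q)\,q'-\varphi+(1-h_s)\,s'-h_t\,\tau'\ .\tag{20}$$
On $Z$ we have $s'=\rho'$, so $h_t=0$ and $h_s=1$ at $(q(y),s(y),t)$. Since $h>0$ there, these equations mean
$$\tanh t=s-3-q\ ,\qquad\beta(q)\alpha'(s)=1\ .$$
The first gives $s>2+q$. The second gives $\alpha'(s)\ge1$, hence $s\le3$. So $q<1$, $\beta(q)=1$, and finally
$$s=3\ ,\qquad\tanh t=-q\ ,\qquad h_q=0\ .$$
Now (20) reads $\xi=(K+1)q'(y)-\varphi$. Thus $\xi$ determines the coset $y+Z$, and with it $q(y)$ and $\varphi(y)$. These determine $t$ and $\rho(y)=3+\varphi(y)+q(y)$, and then (N1) determines $w$. So $y=\Gamma(\rho(y),t)+w$ is unique. Together with Step 5, this shows that $\psi\in\mathcal A_S$.

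*Step 7: conclusion.* Take $r=0$, $y_1=0$ and $y_2=\Gamma(3,0)$. We have $\psi(y_1)=0$ and $\psi'(y_1)=-2\varphi$. In particular, $\inf_Y\psi<0$.

At $y_2$, we have $q=d=\varphi=\tau=0$ and $s=3$. So $y_2\in U$, and (17) and (20) give $\psi(y_2)=0$ and $\psi'(y_2)=-\varphi$.

Finally, $\psi\ge-2\varphi$ outside $U$, while $\psi\ge-\varphi$ on $U$, by (17) and the inequalities $d\ge q$ and $h\le s$. Hence $\psi(y)>0$ whenever $\varphi(y)<0$. This proves (3). $\triangle$

&nbsp;
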